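# A short proof of asymptotic normality for reduced-rank integrative survival analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Molstad and Patra (2023) on the limiting distribution of the rank-constrained maximum partial likelihood estimator for Cox models in several populations. One inequality for the Hessian yields both the root-$n$ rate and a linear approximation to the score, so no preliminary consistency argument is needed. An explicit factorization of the estimator then gives the limit after one matrix multiplication. The proof uses no empirical process theory, tangent cones, argmax theorem, or martingale central limit theorem, and the likelihood is never expanded in local coordinates. The required single-population limits are proved as well.

**Keywords:** Cox proportional hazards model, constrained estimation, integrative survival analysis, partial likelihood, reduced-rank regression.

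## 1 Introduction

When survival is studied in several related populations, such as patients with different cancers, a few linear combinations of the predictors may determine the risk in all of them. Molstad and Patra (2023) exploit this structure by fitting the populations jointly under a rank constraint. Their main theorem gives the limiting distribution of the resulting estimator, and thereby measures the gain over separate fits.

Write $[m]=\{1,\dots,m\}$. In the $j$th of $J$ populations, a subject with predictors $x\in\mathbb R^p$ has hazard

$$
h_{*(j)}(t\mid x)=h_{*(j)0}(t)\exp(x^\top b_{*(j)}),\qquad j\in[J]. \tag{1}
$$

The baseline hazard $h_{*(j)0}$ is unspecified, and $H_{(j)}$ denotes its cumulative version. The coefficient matrix $B_*=(b_{*(1)},\dots,b_{*(J)})\in\mathbb R^{p\times J}$ has rank $r_*$.

This article reproves their theorem for the same estimator under the same assumptions. Section 2 defines the estimator and reviews earlier arguments, and Section 3 states the results. Appendices A and B contain the complete proofs.

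We observe $n_{(j)}$ subjects from population $j$ and set $n=\sum_j n_{(j)}$. Subject $i$ has survival time $t_{(j)i}$, censoring time $c_{(j)i}$, and predictors $x_{(j)i}$. The data are the predictors, the times $y_{(j)i}=\min(t_{(j)i},c_{(j)i})$, and the indicators $\delta_{(j)i}=\mathbf 1(y_{(j)i}=t_{(j)i})$. For a matrix $A$, we write $A^+$ for its Moore–Penrose inverse, $\|A\|_F$ for its Frobenius norm, and $\operatorname{vec}(A)$ for its stacked columns. The symbol $\preceq$ is the positive semidefinite order, $v^{\otimes2}=vv^\top$, and $0/0=0$.

## 2 Methodology

### 2.1 Estimation criterion

The partial log-likelihood at $B=(b_{(1)},\dots,b_{(J)})$ is $\mathcal L(B)=\sum_{j}\ell_{(j)}(b_{(j)})$, where

$$
\ell_{(j)}(b)=\sum_{i=1}^{n_{(j)}}\delta_{(j)i}\Big[x_{(j)i}^\top b-\log\sum_{k:\,y_{(j)k}\ge y_{(j)i}}\exp(x_{(j)k}^\top b)\Big].
$$

Fix a finite $M>\|B_*\|_F$, and let $\mathcal C_r=\{B:\operatorname{rank}(B)\le r\}$ and $\mathcal D_M=\{B:\|B\|_F\le M\}$. The estimator analyzed by Molstad and Patra (2023, Section 4) is

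$$
\widehat B_r\in\underset{B\in\mathcal C_r\cap\mathcal D_M}{\arg\max}\ \mathcal L(B). \tag{2}
$$

A maximizer exists by compactness, and any measurable choice is allowed. The choice $r=\min(p,J)$ removes the rank constraint, and we denote that estimator by $\bar B$.

### 2.2 Related methods and proofs

The original proof (Molstad and Patra, 2023, Web Appendices D and E) first obtains consistency from the full semiparametric likelihood, by perturbing the baseline hazards and applying Glivenko–Cantelli arguments. It then expands the partial likelihood in an identifiable parametrization of the rank-$r_*$ matrices, with remainder terms of degree up to six. Further steps establish the rate, compare the estimator with the maximizer of a quadratic, and remove the dependence on the parametrization. The limits of the score and information are taken from Hjort and Pollard (2011).

Covariances of the form in Theorem 1 are familiar from the work of Shapiro (1986) on overparametrized models. Bura et al. (2018) derive one for reduced-rank generalized linear models, using concavity, a local chart, and a general theorem on M-estimators. Their criterion is a sum of independent terms, which the partial likelihood is not. The shortest route to Theorem 1 that we can assemble from the literature combines the convexity method of Hjort and Pollard (2011) with the constrained limit theory of Chernoff (1954) and Geyer (1994). Written out in full, it needs a consistency argument, a locally uniform quadratic approximation, convergence of the rescaled constraint sets to a tangent cone, and convergence of maximizers over those sets.

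The tools we use instead have their own precedents. The Hessian comparison in Lemma B.1 is a version of Lemma 3.2 of Huang et al. (2013), who sharpen an inequality of Hjort and Pollard to bound the error of the lasso. Bach (2010) argues similarly for logistic regression. Solving the linearized score equations together with the linearized constraints goes back to Aitchison and Silvey (1958). Normalizing estimated factors against the true ones is a device from cointegration analysis (Johansen, 1995). Lemma B.2 is classical (Tsiatis, 1981; Andersen and Gill, 1982), and its approximation of the score by independent terms appears in Lin and Wei (1989). Our contribution is to combine these into a direct proof that needs no general theory of constrained estimation.

## 3 Asymptotic properties

We let $n\to\infty$ with $p$ and $J$ fixed and $n_{(j)}/n\to\kappa_{(j)}>0$. Follow-up takes place on $[0,L]$. Assumptions (A1)–(A7) are recalled in Appendix A. Put

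$$
w_{(j)i}(s)=\mathbf 1(y_{(j)i}\ge s)\exp(x_{(j)i}^\top b_{*(j)}),\qquad
e_{(j)}(s)=\frac{\mathrm E\{w_{(j)1}(s)x_{(j)1}\}}{\mathrm E\{w_{(j)1}(s)\}}.
$$

The information matrix of population $j$ is

$$
D_{*(j)}=\int_0^L\mathrm E\big[w_{(j)1}(s)\{x_{(j)1}-e_{(j)}(s)\}^{\otimes2}\big]\,dH_{(j)}(s), \tag{3}
$$

and $D_*$ is the block diagonal matrix with blocks $\kappa_{(j)}D_{*(j)}$, $j\in[J]$.

**Theorem 1** (Molstad and Patra, 2023). *Suppose (A1)–(A7) hold. Take any factorization $B_*=UV^\top$ with $U\in\mathbb R^{p\times r_*}$ and $V\in\mathbb R^{J\times r_*}$ of rank $r_*$, and set*

$$
T=[V\otimes I_p,\ I_J\otimes U],\qquad \Sigma=T(T^\top D_*T)^+T^\top .
$$

*Then*

$$
\sqrt n\operatorname{vec}(\widehat B_{r_*}-B_*)\xrightarrow{d}\mathrm N_{pJ}(0,\Sigma).
$$

The idea of the proof is as follows. Let $z$ be the scaled estimation error and $g$ the scaled score. Using only $\mathcal L(\widehat B_{r_*})\ge\mathcal L(B_*)$, we show that

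$$
g(\widehat B_{r_*})=g(B_*)-D_*z+o_p(1).
$$

Now multiply by $\Sigma$. The left side becomes negligible because the estimator is a stationary point in its factors. The term $\Sigma D_*z$ becomes $z$, up to a negligible error, because the estimator has rank at most $r_*$. What remains is $z=\Sigma g(B_*)+o_p(1)$.

The same calculation gives the accompanying efficiency result.

**Theorem 2** (Molstad and Patra, 2023). *Under (A1)–(A7), $\sqrt n\operatorname{vec}(\bar B-B_*)\xrightarrow{d}\mathrm N_{pJ}(0,D_*^{-1})$ and $\Sigma\preceq D_*^{-1}$. In particular, each column of $\widehat B_{r_*}$ has asymptotic covariance no larger than the corresponding column of $\bar B$.*

## 4 Discussion

Global optimality of (2) enters the proof only through the inequality $\mathcal L(\widehat B_{r_*})\ge\mathcal L(B_*)$. Theorem 1 therefore also holds for any measurable local maximizer on $\mathcal C_{r_*}\cap\mathcal D_M$ that satisfies this inequality. Uniqueness of the maximizer is not needed, nor is (A4). As in the original theorem, the dimensions are fixed and the rank is correctly specified.

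## A Proof of Theorems 1 and 2

We keep the numbering of the assumptions in Molstad and Patra (2023).

**(A1)** Within each population, subjects are independent and identically distributed and follow the right-censored Cox model (1). Also, $\operatorname{rank}(B_*)=r_*$.

**(A2)** All observed times lie in a finite interval $[0,L]$.

**(A3)** There is a finite $K$ such that $\|x_{(j)i}\|_2\le K$ for all $i$ and $j$.

**(A4)** For each $j$, some $\tau_{(j)}\in(0,\infty)$ satisfies $\mathbb P(c_{(j)1}\le\tau_{(j)})=1$, $\mathbb P(c_{(j)1}=\tau_{(j)})>0$, and $\mathbb P(t_{(j)1}>\tau_{(j)})>0$.

**(A5)** For each $j$, $n_{(j)}/n\to\kappa_{(j)}>0$.

**(A6)** The $J$ samples are independent.

**(A7)** Each $D_{*(j)}$ is positive definite.

As usual, the model in (A1) includes independence of the survival and censoring times given the predictors. The original (A3) uses the maximum norm, which only changes $K$. The original (A7) also asks that the weighted risk-set covariances converge pointwise, and defines $D_{*(j)}$ by integrating the limit. This convergence follows from the law of large numbers, and the limit is the integrand in (3), so the two formulations agree.

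Taking derivatives with respect to $\operatorname{vec}(B)$, define

$$
g(B)=n^{-1/2}\nabla\mathcal L(B),\qquad D(B)=-n^{-1}\nabla^2\mathcal L(B).
$$

Lemmas B.1 and B.2 establish all that we need to know about the Cox model:

$$
e^{-2K\|B-B_*\|_F}D(B_*)\preceq D(B)\preceq e^{2K\|B-B_*\|_F}D(B_*)\quad\text{for every }B, \tag{4}
$$

$$
g(B_*)\xrightarrow{d}\mathrm N_{pJ}(0,D_*),\qquad D(B_*)\xrightarrow{p}D_*. \tag{5}
$$

Our first lemma does not involve the rank constraint.

**Lemma A.1** (Rate and linearization). *Let $\widehat B\in\mathcal D_M$ be any random matrix with $\mathcal L(\widehat B)\ge\mathcal L(B_*)$, and let $z=\sqrt n\operatorname{vec}(\widehat B-B_*)$. Under (A1)–(A7), $z=O_p(1)$ and*

$$
g(\widehat B)=g(B_*)-D_*z+o_p(1). \tag{6}
$$

*Proof.* Let $\lambda$ be the smallest eigenvalue of $D(B_*)$. By Taylor's theorem, for some $B'$ on the segment from $B_*$ to $\widehat B$,

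$$
0\le\mathcal L(\widehat B)-\mathcal L(B_*)=g(B_*)^\top z-\tfrac12z^\top D(B')z
\le\|g(B_*)\|_2\|z\|_2-\tfrac12e^{-4KM}\lambda\|z\|_2^2 .
$$

The last step uses (4) and $\|B'-B_*\|_F\le2M$. Hence $\lambda\|z\|_2\le2e^{4KM}\|g(B_*)\|_2$. By (5) and (A7), the right side is $O_p(1)$ and $\lambda$ has a positive limit in probability. Thus $z=O_p(1)$.

Next, $g(\widehat B)=g(B_*)-\bar Dz$, where $\bar D=\int_0^1D\{B_*+u(\widehat B-B_*)\}\,du$. By (4), $e^{-\eta}D(B_*)\preceq\bar D\preceq e^{\eta}D(B_*)$ with $\eta=2K\|z\|_2/\sqrt n=o_p(1)$. So $\bar D\xrightarrow{p}D_*$, which gives (6). $\square$

### A.1 Proof of Theorem 1

Write $\widehat B=\widehat B_{r_*}$ and $z=\sqrt n\operatorname{vec}(\widehat B-B_*)$. If $r_*=0$ then $z=0$, so assume $r_*\ge1$. Lemma A.1 applies because $B_*$ is feasible in (2).

The matrix $P=D_*^{1/2}\Sigma D_*^{1/2}$ equals $G(G^\top G)^+G^\top$ for $G=D_*^{1/2}T$, so it is the orthogonal projection onto the column space of $G$. The identities $PG=G$ and $P^2=P$ give

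$$
\Sigma D_*T=T,\qquad\Sigma D_*\Sigma=\Sigma. \tag{7}
$$

We prove three statements.

**(R1)** There are matrices $\widehat U=U+o_p(1)$ and $\widehat V=V+O_p(n^{-1/2})$ such that $\widehat B=\widehat U\widehat V^\top$ with probability tending to one.

**(R2)** $\Sigma D_*z=z+o_p(1)$.

**(R3)** $\Sigma g(\widehat B)=o_p(1)$.

Given (R2) and (R3), multiplying (6) by $\Sigma$ yields

$$
z=\Sigma g(B_*)+o_p(1).
$$

By (5), (7), and Slutsky's theorem, $z$ converges in distribution to $\mathrm N_{pJ}(0,\Sigma D_*\Sigma)=\mathrm N_{pJ}(0,\Sigma)$, as required.

**Proof of (R1).** Set

$$
\widehat V=\widehat B^\top U(U^\top U)^{-1},\qquad \widehat U=\widehat B\widehat V(\widehat V^\top\widehat V)^{+}.
$$

Then $\widehat V-V=(\widehat B-B_*)^\top U(U^\top U)^{-1}=O_p(n^{-1/2})$. Hence $\widehat V$ has rank $r_*$ with probability tending to one, and $\widehat U\xrightarrow{p}B_*V(V^\top V)^{-1}=U$.

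The columns of $\widehat V$ lie in the row space of $\widehat B$, which has dimension at most $r_*$. When $\widehat V$ has rank $r_*$, they therefore span it. In that case $\widehat V(\widehat V^\top\widehat V)^{+}\widehat V^\top$ is the orthogonal projection onto this row space, so $\widehat U\widehat V^\top=\widehat B$.

**Proof of (R2).** With probability tending to one,

$$
\widehat B-B_*=(\widehat U-U)V^\top+U(\widehat V-V)^\top+(\widehat U-U)(\widehat V-V)^\top .
$$

The last term is $o_p(n^{-1/2})$ by (R1). Since $\operatorname{vec}(XV^\top)=(V\otimes I_p)\operatorname{vec}(X)$ and $\operatorname{vec}(UY^\top)=(I_J\otimes U)\operatorname{vec}(Y^\top)$, it follows that $z=Tv+o_p(1)$ for some random vector $v$. By (7), $(\Sigma D_*-I_{pJ})Tv=0$, so $(\Sigma D_*-I_{pJ})z=o_p(1)$.

**Proof of (R3).** With probability tending to one, $\widehat B=\widehat U\widehat V^\top$ and $\|\widehat B\|_F<M$. On this event, $XY^\top$ is feasible in (2) for all $(X,Y)$ near $(\widehat U,\widehat V)$. Thus $(\widehat U,\widehat V)$ is an unconstrained local maximizer of $\mathcal L(XY^\top)$, and the chain rule gives

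$$
\widehat T^\top g(\widehat B)=0,\qquad\text{where }\ \widehat T=[\widehat V\otimes I_p,\ I_J\otimes\widehat U].
$$

Now $\widehat T-T=o_p(1)$ by (R1), and $g(\widehat B)=O_p(1)$ by Lemma A.1 and (5). Hence $T^\top g(\widehat B)=o_p(1)$. Multiplying by the fixed matrix $T(T^\top D_*T)^+$ proves (R3). $\square$

### A.2 Proof of Theorem 2

Lemma A.1 also applies to $\bar B$. With probability tending to one, $\bar B$ is therefore interior to $\mathcal D_M$, so that $g(\bar B)=0$. By (6), $\sqrt n\operatorname{vec}(\bar B-B_*)=D_*^{-1}g(B_*)+o_p(1)$, and (5) gives the stated limit. Since $P$ is an orthogonal projection,

$$
D_*^{-1}-\Sigma=D_*^{-1/2}(I_{pJ}-P)D_*^{-1/2}\succeq0 .
$$

Taking diagonal blocks gives the statement about columns. $\square$

## B Auxiliary lemmas

It remains to prove (4) and (5). We work in one population, drop the subscript $(j)$ from its data and parameters, and write $m=n_{(j)}$. Let $\bar x(s,b)$ and $F(s,b)$ be the mean and covariance matrix of $x_1,\dots,x_m$ under the weights

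$$
\pi_i(s,b)=\frac{\mathbf 1(y_i\ge s)\exp(x_i^\top b)}{\sum_k\mathbf 1(y_k\ge s)\exp(x_k^\top b)}.
$$

Both are zero if nobody is at risk at time $s$. Differentiating $\ell$ gives

$$
\nabla\ell(b)=\sum_i\delta_i\{x_i-\bar x(y_i,b)\},\qquad-\nabla^2\ell(b)=\sum_i\delta_iF(y_i,b). \tag{8}
$$

**Lemma B.1.** *Under (A3), inequality (4) holds.*

*Proof.* Let $\eta=2K\|B-B_*\|_F$, and let $b$ and $b_*$ be corresponding columns of $B$ and $B_*$. Since $|x_i^\top(b-b_*)|\le\eta/2$ for all $i$,

$$
e^{-\eta}\pi_i(s,b_*)\le\pi_i(s,b)\le e^{\eta}\pi_i(s,b_*).
$$

For every $v\in\mathbb R^p$, we have $v^\top F(s,b)v=\min_{c\in\mathbb R}\sum_i\pi_i(s,b)(v^\top x_i-c)^2$. Hence $e^{-\eta}F(s,b_*)\preceq F(s,b)\preceq e^{\eta}F(s,b_*)$. By (8), the same bounds hold for each block of the block diagonal matrix $D(B)$. $\square$

The second lemma uses the basic martingale property of censored data (Fleming and Harrington, 1991, Chapters 1 and 2). Let $N_i(s)=\delta_i\mathbf 1(y_i\le s)$, and take the filtration generated by the predictors and the follow-up to time $s$. Under (A1), the processes $\widetilde N_i(s)=N_i(s)-\int_0^sw_i\,dH$ are orthogonal square-integrable martingales with predictable variations $\int_0^sw_i\,dH$. Thus, for bounded predictable vector-valued processes $\phi_i$,

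$$
\mathrm E\int\phi_i\,dN_i=\mathrm E\int\phi_iw_i\,dH,\qquad
\mathrm E\Big(\sum_i\int\phi_i\,d\widetilde N_i\Big)^{\otimes2}=\sum_i\mathrm E\int\phi_i^{\otimes2}w_i\,dH. \tag{9}
$$

Here and below, integrals are over $[0,L]$.

**Lemma B.2.** *Under (A1)–(A3), (A5), and (A6), the limits (5) hold.*

*Proof.* Write $\bar x(s)=\bar x(s,b_*)$ and $F(s)=F(s,b_*)$. These processes are bounded, adapted, and left-continuous, hence predictable. Put

$$
\bar w=m^{-1}\sum_iw_i,\qquad\omega=\mathrm E\,w_1,\qquad F_*=\mathrm E\{w_1(x_1-e)^{\otimes2}\}/\omega .
$$

Then $D_{*(j)}=\int F_*\,\omega\,dH$ by (3), and $\int\omega\,dH=\mathrm E\,\delta_1\le1$ by (9).

Both approximation errors below are bounded by

$$
\varepsilon_m=\int\mathrm E\Big[\big\{\|\bar x-e\|_2^2+\|F-F_*\|_F\big\}\,\bar w\Big]\,dH .
$$

Fix $s$. If $\omega(s)=0$, the expectation is zero. Otherwise, the law of large numbers gives $\bar x(s)\to e(s)$ and $F(s)\to F_*(s)$ in probability, so the expectation tends to zero by bounded convergence. It is also at most $6K^2\omega(s)$, which is $dH$-integrable. Hence $\varepsilon_m\to0$ by dominated convergence.

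For the score, (8) and the identity $\sum_i(x_i-\bar x)w_i=0$ give

$$
m^{-1/2}\nabla\ell(b_*)=m^{-1/2}\sum_i\int(x_i-e)\,d\widetilde N_i-m^{-1/2}\sum_i\int(\bar x-e)\,d\widetilde N_i .
$$

By (9), the second term has expected squared norm at most $\varepsilon_m$. The summands in the first term are independent and identically distributed, with mean zero and covariance $D_{*(j)}$ by (9). The central limit theorem gives $m^{-1/2}\nabla\ell(b_*)\xrightarrow{d}\mathrm N_p(0,D_{*(j)})$.

For the information, (8) gives

$$
-m^{-1}\nabla^2\ell(b_*)=m^{-1}\sum_i\int F_*\,dN_i+m^{-1}\sum_i\int(F-F_*)\,dN_i .
$$

By (9), the second term has expected Frobenius norm at most $\varepsilon_m$. The first is an average of bounded, independent and identically distributed matrices with mean $D_{*(j)}$. So $-m^{-1}\nabla^2\ell(b_*)\xrightarrow{p}D_{*(j)}$.

Finally, the $j$th blocks of $g(B_*)$ and $D(B_*)$ are these two quantities multiplied by $(n_{(j)}/n)^{1/2}$ and $n_{(j)}/n$, respectively. The blocks are independent across $j$ by (A6), so (A5) yields (5). $\square$
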